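# A symplectic lower bound for momentum dynamics on smooth exact penalty functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhao improved the smoothness of the Huyer–Neumaier exact penalty function by means of exponents $\alpha\ge2\beta\ge2$. We show that this has a price when their function $f_\sigma$ is minimized by the momentum dynamics $\ddot z+c(t)\dot z+\nabla f_\sigma(z)=0$. Take any smooth equality constrained problem, any regular local minimizer, and any ball of initial states with positions near it. The worst-case energy (penalty gap plus kinetic energy) is then at least a constant times $\exp(-\kappa\int c)$, where $\kappa=2\beta/(\alpha+2\beta)\le1/2$. A solution that leaves the domain is counted with its last energy. With $\kappa=2/3$, the same bound holds for every smooth additive penalty term dominating a large enough multiple of the constraint norm, whatever the number of additional variables. The proof uses Gromov's non-squeezing theorem. If $\beta<2$, the second-order sufficient condition holds, and the damping is constant and subcritical, then the gap of $f_\sigma$ along almost every low-energy solution has exactly the order of the first bound.

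**MSC:** 90C30; 65K10; 53D05

**Keywords:** exact penalty function; heavy ball; lower bound; non-squeezing

## 1 Introduction

An exact penalty function replaces a constrained problem by a single minimization, but the classical ones are not differentiable. Huyer and Neumaier [8] made the weight of the penalty term an additional variable $\varepsilon$. Their function is smooth for $\varepsilon>0$ and has its minimizers at $\varepsilon=0$. Liu and Zhao [9] modified it to improve its smoothness, using the terms $\varepsilon^{-\alpha}$ and $\sigma\varepsilon^\beta$ with $\alpha\ge2\beta\ge2$. Dolgopolik [4] reduced the exactness of functions of this kind to that of nonsmooth penalty functions.

These results locate the minimizers. They do not say how fast a method for smooth problems reaches them. We study this question for
$$\ddot z+c(t)\dot z+\nabla V(z)=0. \tag{1.1}$$
A constant $c$ gives Polyak's heavy ball [11], and $c=r/t$ gives the continuous model of Nesterov's method [14]. Put $C(t)=\int c$. On a positive definite quadratic with weak damping, the energy decays like $e^{-C(t)}$.

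Slower rates are known for particular functions. For $c=r/t$, Aujol, Dossal and Rondepierre [2] proved the rate $t^{-2\theta r/(\theta+2)}$ under convexity and growth assumptions, and showed that $|z|^\theta$ on the line attains it. The case $\theta=1$ is treated in [1], and constant damping in [3]. Recent bounds for the discrete heavy ball method, such as [10], also proceed by constructing a hard function.

Our lower bound holds for *every* smooth $V$ with growth of order $\theta$ in one coordinate. It needs no convexity, homogeneity or separability (Theorem 3.1). We obtain the following results near a regular local minimizer with no active bounds.

- For the function of [9], the worst-case energy over any ball of initial states is at least of order $e^{-\kappa C(t)}$, with $\kappa=2\beta/(\alpha+2\beta)\le1/2$. For $c=3/t$, no guarantee better than $t^{-3/2}$ is possible, even for a strongly convex quadratic program.
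- Among additive penalty terms dominating a large enough multiple of the constraint norm, no design and no number of additional variables raises the exponent above $2/3$. The value $2/3$ is attained.
- If $\beta<2$ and the second-order sufficient condition holds, almost every low-energy solution satisfies the matching upper bound, for $c=r/t$ and for constant subcritical $c$. For the latter damping, almost every such solution also satisfies the lower bound.

It is well known that (1.1) is conformally symplectic (see [5]), and Gromov's theorem [7] has long been read as an uncertainty principle [6]. We know of no earlier use of it to bound a rate of optimization. Our upper bound adapts the Lyapunov functions of [2, 3, 14] to an anisotropic scaling. Section 4 also uses two ideas from mechanics: adiabatic invariance under a strong constraining force [12], and the improbability of collisions [13].

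Section 2 describes the setting and gives an example. Section 3 proves the lower bound, and Section 4 proves its sharpness.

**Notation.** Norms are Euclidean, and smooth means $C^\infty$. We write $g\asymp h$ if $g/h$ lies between two positive constants. A state is a pair $(z,v)$ of position and velocity. Solutions are maximal forward solutions in the stated domain.

## 2 Momentum dynamics for the penalty function

Consider
$$\min f(x)\quad\text{s.t.}\quad F(x)=0, \tag{P}$$
with smooth $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$, where $1\le m<n$. Bounds that are inactive at the minimizer play no role and are omitted. For $\varepsilon>0$ and $\Delta<1/q$, the penalty function of [9] is
$$f_\sigma(x,\varepsilon)=f(x)+\frac1{\varepsilon^\alpha}\frac{\Delta}{1-q\Delta}+\sigma\varepsilon^\beta,\qquad \Delta=\|F(x)-\varepsilon^\gamma w\|^2 .$$
Here $\gamma\ge\alpha\ge2\beta\ge2$, $q>0$, $\sigma>0$ and $w\in\mathbb R^m$ are fixed. Set
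$$\theta=\frac{2\beta}{\alpha+\beta},\qquad \kappa=\frac{2\theta}{\theta+2}=\frac{2\beta}{\alpha+2\beta}. \tag{2.1}$$

We use two assumptions.

**(A)** The point $x^*$ is a local minimizer of (P), and $F'(x^*)$ has full rank.

**(B)** The reduced Hessian $H$ of the Lagrangian at $x^*$ has least eigenvalue $\mu>0$. It is taken in an orthonormal basis $Z$ of $\ker F'(x^*)$.

Put $z=(x,\varepsilon)$, $z^*=(x^*,0)$ and $V=f_\sigma-f(x^*)$. The damping $c:[t_0,\infty)\to[0,\infty)$ is smooth, and $C(t)=\int_{t_0}^tc$. We take $t_0=0$ for constant damping and $t_0=1$ for $c=r/t$. The energy
$$E=V(z)+\tfrac12\|\dot z\|^2$$
satisfies $\dot E=-c\|\dot z\|^2$ along (1.1).

### 2.1 Growth of the penalty function

Under (A), each $x$ near $x^*$ is within $O(\|F(x)\|)$ of a feasible point. Hence, on a small open box $D\ni x^*$,
$$f(x)\ge f(x^*)+b_0\|x-x^*\|^2-\Lambda_0\|F(x)\|, \tag{2.2}$$
where $b_0\ge0$. Under (B) we may take $b_0>0$.

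**Lemma 2.1** *Assume (A). If $D$ and $\varepsilon_0$ are small enough, then there is $a>0$ such that on $\Omega=D\times(0,\varepsilon_0)$*
$$V\ge b_0\|x-x^*\|^2+\tfrac12\big(\varepsilon^{-\alpha}\Delta+\sigma\varepsilon^\beta\big)\ge a\Delta^{\theta/2}.$$

*Proof* We may assume $q\Delta\le1/2$ on $\Omega$. Let $W=\varepsilon^{-\alpha}\Delta+\sigma\varepsilon^\beta$. Then
$$\|F\|\le\Delta^{1/2}+\varepsilon^\gamma\|w\|\le\Big(\frac{\varepsilon^{(\alpha-\beta)/2}}{2\sqrt\sigma}+\frac{\varepsilon^{\gamma-\beta}\|w\|}{\sigma}\Big)W .$$
Thus $\Lambda_0\|F\|\le W/2$ for small $\varepsilon_0$, and (2.2) gives the first inequality. The second follows from $\Delta\le\varepsilon^\alpha W\le\sigma^{-\alpha/\beta}W^{2/\theta}$. □

### 2.2 An example

Let $n\ge3$, $f(x)=\|x\|^2/2$, $F(x)=(x_1,x_2)$ and $w=0$. By rotational symmetry,
$$x_1\dot x_2-x_2\dot x_1=j_0e^{-C(t)}$$
for a constant $j_0$. Suppose $j_0\neq0$. The left side is at most $\|F\|\|\dot z\|$ in absolute value, and Lemma 2.1 bounds this product in two ways. It is $O(\varepsilon^{\alpha/2}E)$, so $\varepsilon$ cannot reach zero in finite time. It is also $O(E^{1/\theta+1/2})$, so $E\ge\text{const}\cdot e^{-\kappa C(t)}$.

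For comparison, apply to the same problem the linear version studied in [4],
$$V=f+\|F\|^2/\varepsilon+\sigma\varepsilon,\qquad\varepsilon>0. \tag{2.3}$$
Again solutions with $j_0\ne0$ exist for all time and are bounded. For $c=3/t$, the Lyapunov function of [14] satisfies
$$\frac d{dt}\Big(t^2V+2\big\|z+\tfrac t2\dot z\big\|^2\Big)=2t\big(V-z^T\nabla V\big)=-t\|x\|^2\le0 .$$
Therefore $E=O(t^{-2})=O(e^{-2C(t)/3})$, uniformly on compact sets of states with $j_0\neq0$.

A general problem has no angular momentum. In the next section symplectic rigidity takes its place.

## 3 A lower bound for the energy

We use the following theorem of Gromov [7]. *If an open ball of radius $\rho$ in $\mathbb R^{2d}$ embeds symplectically into the cylinder $\{(s,p):s_1^2+p_1^2<R^2\}$, then $\rho\le R$.* An open rectangle can be mapped onto a disc by an area-preserving diffeomorphism. So if the pair $(s_1,p_1)$ is confined to a rectangle on the image of the ball, that rectangle has area at least $\pi\rho^2$.

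In the next theorem $\Omega$, $V$ and $\theta$ are general.

**Theorem 3.1** *Let $\Omega\subset\mathbb R^d$ be open, $V:\Omega\to[0,\infty)$ smooth, and $\delta_0\in(0,\infty]$. Suppose that a diffeomorphism $\Psi$ maps $\{V<\delta_0\}$ onto an open subset of $\mathbb R^d$, and that on $\{V<\delta_0\}$*
$$V\ge a|\Psi_1|^\theta,\qquad\|(D\Psi)^{-1}e_1\|\le M,$$
*with $a,\theta,M>0$. Put $\kappa=2\theta/(\theta+2)$. Let $B\subset\Omega\times\mathbb R^d$ be a closed ball of radius $\rho$, and let $T\ge t_0$. Then some solution of (1.1) starting in $B$ satisfies*
$$E(t)\ge\delta:=\min\Big\{\delta_0,\Big(\frac{a^{1/\theta}\rho^2}{2M}\Big)^{\kappa}e^{-\kappa C(T)}\Big\} \tag{3.1}$$
*at every $t\le T$ at which it is defined.*

*Proof* Suppose instead that each solution from $B$ has $E<\delta$ at some time not later than $T$. By continuous dependence and compactness of $B$, one compact set $\mathcal K\subset\Omega$ contains every trajectory up to such a time.

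Choose a smooth $V_1\ge0$ on $\Omega$ that vanishes near $\mathcal K$ and has compact sublevel sets, and replace $V$ by $V+V_1$ in (1.1). The new solutions exist for all time. Those starting in $B$ agree with the old ones until their energy is below $\delta$, and their energy never increases. At time $T$ they therefore satisfy
$$V(z)<\delta,\qquad\|\dot z\|<\sqrt{2\delta}.$$

With $p=e^{C}\dot z$, the new equation is Hamiltonian, with Hamiltonian $\frac12e^{-C}\|p\|^2+e^C(V+V_1)$. Hence $(z,v)\mapsto(z(T),p(T))$ embeds $B$ symplectically. Compose this map with the symplectic map
$$(z,p)\mapsto\big(\Psi(z),D\Psi(z)^{-T}p\big).$$
On the resulting image of $B$, the first pair of conjugate coordinates satisfies
$$|\Psi_1|<(\delta/a)^{1/\theta},\qquad|p^T(D\Psi)^{-1}e_1|<Me^{C(T)}\sqrt{2\delta}.$$
Since $1/\theta+1/2=1/\kappa$, this rectangle has area
$$4\sqrt2\,Ma^{-1/\theta}e^{C(T)}\delta^{1/\kappa}\le2\sqrt2\rho^2<\pi\rho^2 .$$
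This contradicts Gromov's theorem. □

Let $E_B(T)$ be the supremum of $E(T)$ over the solutions starting in $B$. A solution that has left $\Omega$ is counted with its limiting energy at the exit time.

**Corollary 3.1** *Assume (A), and let $D$ and $\varepsilon_0$ be small enough. In both cases below, for every closed ball $B\subset\Omega\times\mathbb R^d$ there is $b_B>0$, independent of the damping, such that the stated bound holds for all $T\ge t_0$.*

*(i) For $V=f_\sigma-f(x^*)$ on $\Omega=D\times(0,\varepsilon_0)$,*
$$E_B(T)\ge b_B\exp\Big(-\frac{2\beta}{\alpha+2\beta}C(T)\Big).$$

*(ii) Let $\psi$ be smooth on an open set $\mathcal O\subset\mathbb R^m\times\mathbb R^k$, with $\psi(s,\eta)\ge\Lambda\|s\|$ for some $\Lambda>\Lambda_0$. For $V=f(x)+\psi(F(x),\eta)-f(x^*)$ on $\Omega=\{(x,\eta):x\in D,\ (F(x),\eta)\in\mathcal O\}$,*
$$E_B(T)\ge b_Be^{-2C(T)/3}.$$

*Proof* Choose $i$ and shrink $D$ so that $|\partial F_1/\partial x_i|\ge1/M$ on $D$. Let $\Psi_1=F_1-\varepsilon^\gamma w_1$ in (i), and $\Psi_1=F_1$ in (ii). Let the other components of $\Psi$ be the variables other than $x_i$. Since $\Psi_1$ is strictly monotone in $x_i$, the map $\Psi$ is a diffeomorphism onto its image, and $\|(D\Psi)^{-1}e_1\|\le M$.

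In (i) the growth condition is Lemma 2.1. In (ii), inequality (2.2) gives $V\ge(\Lambda-\Lambda_0)\|F\|$, so $\theta=1$. Apply Theorem 3.1 with $\delta_0=\infty$. □

The condition $\psi\ge\Lambda\|s\|$ is a minimal form of exactness. It says that the penalty never undercuts the optimal value of the linear problems $\min\{\lambda^Ts:s=0\}$ with $\|\lambda\|\le\Lambda$. Example (2.3) shows that the exponent $2/3$ is attained.

**Remark 3.1** The bound also applies to the gap. Suppose that all solutions from $B$ are global and $C(t)\to\infty$. Since $\dot E=-2c(E-V)$,
$$E(t)=e^{-2C(t)}\Big(E(t_0)+\int_{t_0}^t2ce^{2C}V\Big).$$
As $\kappa<2$, a uniform estimate $V=o(e^{-\kappa C})$ on $B$ would give the same estimate for $E$, contradicting (3.1).

**Remark 3.2** Consider the discrete heavy ball method
$$v_{j+1}=b_jv_j-s_j\nabla V(z_j),\qquad z_{j+1}=z_j+h_jv_{j+1},$$
with $b_j>0$ and all parameters fixed in advance. Each step is injective and multiplies the symplectic form by $b_j$. Suppose the iterates from $B$ remain in $\Omega$. Then the same rectangle argument gives (3.1) for $\sup_B(V(z_j)+\|v_j\|^2/2)$, with $b_0\cdots b_{j-1}$ in place of $e^{-C(T)}$.

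## 4 Sharpness of the lower bound

We return to $V=f_\sigma-f(x^*)$ on $\Omega=D\times(0,\varepsilon_0)$, with $\theta$ and $\kappa$ as in (2.1). **Throughout this section we assume (A), (B) and $\beta<2$. The damping is either a constant in $(0,2\sqrt\mu)$, which we call subcritical, or $r/t$ with $r>0$.** Put
$$\nu=\frac1\beta-\frac12\in\Big(0,\frac12\Big],\qquad\mathcal U=\{(z,v)\in\Omega\times\mathbb R^{n+1}:E<\delta_1\},$$
where $\delta_1>0$ is small enough. All $O$-estimates are uniform on $\mathcal U$. By Lemma 2.1, a solution starting in $\mathcal U$ can end only by reaching $\varepsilon=0$.

We first separate the motion across the constraint from the motion along it. Let
$$\lambda(x)=-(F'F'^T)^{-1}F'\nabla f,\qquad\mathcal L=f+\lambda^TF,$$
and define
$$y=Z^T(x-x^*),\qquad u=F(x)-\varepsilon^\gamma w-\tfrac12\varepsilon^\alpha\lambda(x),$$
$$U=\varepsilon^{-\alpha}\|u\|^2,\qquad S=Du\,Du^T .$$
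Since $\alpha,\gamma\ge2$, the map $z\mapsto(y,u,\varepsilon)$ extends to a $C^2$ chart around $z^*$. Let $Y=\partial z/\partial y$ in this chart, and put $\pi=Y^T\dot z$.

**Lemma 4.1** *On $\mathcal U$,*
$$\|z-z^*\|=O(V^{1/2}),\qquad\varepsilon=O(V^{1/\beta}),\qquad\|u\|+\|F\|=O(\varepsilon^{\alpha/2}V^{1/2}), \tag{4.1}$$
$$x-x^*=Zy+O(V),\qquad V=\tfrac12y^THy+U+\sigma\varepsilon^\beta+O(V^{1+\nu}). \tag{4.2}$$
*Along solutions,*
$$\ddot u+c\dot u+2\varepsilon^{-\alpha}Su=O(E), \tag{4.3}$$
$$\ddot\varepsilon=(\alpha U-\sigma\beta\varepsilon^\beta)/\varepsilon+O(E^{1/2}), \tag{4.4}$$
$$\dot y=\pi+O(E),\qquad\dot\pi+c\pi+Hy=O(E). \tag{4.5}$$

*Proof* Lemma 2.1 and $\varepsilon^{\alpha/2}\le\varepsilon=O(V^{1/2})$ give (4.1). It follows that
$$F'(x^*)(x-x^*)=F(x)+O(V)=O(V),$$
which is the first part of (4.2).

Expanding $\Delta=\|u+\varepsilon^\alpha\lambda/2\|^2$ gives
$$V=\mathcal L-f(x^*)+R+U+\sigma\varepsilon^\beta, \tag{4.6}$$
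where
$$R=-\varepsilon^\gamma\lambda^Tw-\tfrac14\varepsilon^\alpha\|\lambda\|^2+\frac{q\Delta^2}{\varepsilon^\alpha(1-q\Delta)} .$$
Since $\Delta=O(\varepsilon^\alpha V)$,
$$R=O(\varepsilon^2),\qquad\nabla R=O(\varepsilon),\qquad\nabla_xR=O(V).$$
Also $\nabla\mathcal L(x^*)=0$ and $Z^T\nabla^2\mathcal L(x^*)Z=H$. This proves the rest of (4.2).

Differentiating (4.6), we get
$$\nabla V=\nabla(\mathcal L+R)+2\varepsilon^{-\alpha}Du^Tu+\varepsilon^{-1}(\sigma\beta\varepsilon^\beta-\alpha U)e_{n+1}.$$
Here $D_xu=F'+O(\varepsilon^2)$ and $\partial_\varepsilon u=O(\varepsilon^{\alpha-1})$. By the choice of $\lambda$, $F'\nabla\mathcal L=O(\|F\|)$. Thus
$$Du\,\nabla V=2\varepsilon^{-\alpha}Su+O(V). \tag{4.7}$$
Since $D^2u$ is bounded, (4.3) follows. The last component of $\nabla V$ gives (4.4), because $\|u\|/\varepsilon=O(V^{1/2})$.

Finally, $Y$ has bounded derivative and zero last row, and its $x$-part is $Z+O(V^{1/2})$. The function $U+\sigma\varepsilon^\beta$ does not depend on $y$. Hence $Y^T\nabla V=Hy+O(V)$, and (4.5) follows. □

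**Lemma 4.2** *Let $p\in\{1/\beta,1/\theta\}$ and $\omega=c/(p+\frac12)$. There are a time $t_1$, equal to $0$ for constant damping, and a function $L$ such that for $t\ge t_1$*
$$L\asymp E,\qquad\dot L\le-\omega L+2\omega(1/\theta-p)U+O(cE^{1+\nu}).$$

*Proof* Let $\xi$ be the vector field with components $(py,pu,\varepsilon/\beta)$ in the chart. In the original variables,
$$\xi=\big(p(x-x^*),\varepsilon/\beta\big)+O(V),\qquad D\xi=\operatorname{diag}(pI_n,1/\beta)+O(V^{1/2}).$$
The derivative of $U$ along $\xi$ is $(2p-\alpha/\beta)U$. So (4.2) and (4.6) give
$$V-\xi^T\nabla V=-(p-\tfrac12)y^THy+2(1/\theta-p)U+O(V^{1+\nu}).$$

Set
$$G=\xi^T\dot z,\qquad N=\tfrac p2\|x-x^*\|^2,\qquad b=\omega c-\omega^2-\dot\omega,\qquad L=E+\omega G+bN .$$
Then $\dot N-G=O(E^{1+\nu})$, and direct differentiation gives
$$\dot L+\omega L=(\tfrac\omega2-c)\|\dot z\|^2+\omega\dot z^TD\xi\,\dot z+\omega(V-\xi^T\nabla V)+b(\dot N-G)+(\dot b+\omega b)N .$$
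Since $p\ge1/\beta$, the sum of the first two terms is at most $O(cE^{3/2})$. Therefore
$$\dot L+\omega L\le-\Big[\omega(p-\tfrac12)\mu-\tfrac p2(\dot b+\omega b)\Big]\|y\|^2+2\omega(1/\theta-p)U+O(cE^{1+\nu}).$$
Moreover $L=O(E)$, and
$$L\ge U+\sigma\varepsilon^\beta+\tfrac12\|\dot z\|^2-\omega p\|y\|\|\dot z\|+\tfrac12(\mu+bp)\|y\|^2-O(E^{1+\nu}).$$

It remains to check that the bracket is nonnegative, and that $\mu+bp-\omega^2p^2$ has a positive lower bound. For constant $c$ we have $b=\omega^2(p-\frac12)$. Both conditions then follow from $\omega^2p\le c^2/2<2\mu$. For $c=r/t$ we have $b=O(t^{-2})$ and $\dot b=O(t^{-3})$, so both hold for large $t$. □

**Theorem 4.1** *Under the assumptions of this section, there is $M_0$ such that every solution starting in $\mathcal U$ satisfies*
$$E(t)\le M_0E(t_0)e^{-\kappa C(t)}$$
*as long as it is defined. For almost every state in $\mathcal U$, the solution is defined for all time and converges to $(x^*,0)$.*

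*Proof* Take $p=1/\theta$ in Lemma 4.2, so that $\omega=\kappa c$. For $t\ge t_1$,
$$\dot L\le-c\big(\kappa-O(L^\nu)\big)L .$$
If $\delta_1$ is small, this first gives $L=O(e^{-\kappa C/2})$. Hence $\int cL^\nu$ is bounded, and a second integration gives the stated estimate. On $[t_0,t_1]$ we use the monotonicity of $E$.

Fix $T$ and $\eta_0>0$. Let $\Sigma$ be the set of states in $\mathcal U$ with $\varepsilon>\eta_0$ whose solution ends by time $T$. Speeds are below $\sqrt{2\delta_1}$. So for $\eta<\eta_0$, each such solution spends time at least $\eta/\sqrt{2\delta_1}$ in $\mathcal U\cap\{\varepsilon<\eta\}$. By (4.1) this set has volume $O(\eta^{1+m\alpha/2})$.

The flow has Jacobian $e^{-(n+1)C(t)}$. Fubini's theorem therefore gives
$$\operatorname{vol}(\Sigma)\,\frac{\eta}{\sqrt{2\delta_1}}\le(T-t_0)e^{(n+1)C(T)}\,O(\eta^{1+m\alpha/2}).$$
Letting $\eta\to0$ shows that $\Sigma$ is null. Countably many such sets cover all solutions that end in finite time. The remaining solutions converge by (4.1). □

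For constant damping we now prove the lower bound for individual solutions. The role of the angular momentum is played by the action of the oscillation across the constraint,
$$A=\varepsilon^{\alpha/2}(K+U),\qquad K=\tfrac12\dot u^TS^{-1}\dot u .$$
Note that $A=O(\varepsilon^{\alpha/2}E)=O(E^{1/\kappa})$.

**Lemma 4.3** *Let $c$ be constant. There are $M_1,\nu_1>0$ such that every solution in $\mathcal U$ satisfies, for $s\le t$,*
$$\big|e^{c(t-s)}A(t)-A(s)\big|\le M_1E(s)^{1/\kappa+\nu_1}.$$

*Proof* We may take $s=0$. It is enough to find $J$ with
$$J=e^{ct}\big(A+O(E^{1/\kappa+\nu_1})\big),\qquad\dot J=O(e^{ct}E^{1/\kappa+\nu_1}). \tag{4.8}$$
Indeed, Theorem 4.1 bounds $e^{ct}E^{1/\kappa+\nu_1}$ by a constant times $E(0)^{1/\kappa+\nu_1}e^{-\kappa\nu_1ct}$, which is integrable.

Put
$$g=u^TS^{-1}\dot u,\qquad\ell=\frac{\alpha\dot\varepsilon}{4\varepsilon},\qquad k=\ell-\frac c2 .$$
Then $g=O(\varepsilon^{\alpha/2}E)$ and $k=O(E^{1/2}/\varepsilon)$. From (4.3) and $\dot S=O(E^{1/2})$,
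$$\dot K+\dot U=-2cK-4\ell U+O(E^{3/2}),\qquad\dot g=2K-2U-cg+O(\|u\|E). \tag{4.9}$$

Let $J_0=e^{ct}\varepsilon^{\alpha/2}(K+U-kg)$. It satisfies the first relation in (4.8) for any $\nu_1\le1/2$. In its derivative the coefficients of $K$ and $U$ cancel, leaving
$$\dot J_0=-e^{ct}\varepsilon^{\alpha/2}\big[(\dot\ell+2\ell^2-c\ell)g+O(E^{3/2})\big].$$
Substituting (4.4), we obtain
$$\dot J_0=-\frac\alpha4e^{ct}\varepsilon^{\alpha/2-2}\Big[\alpha U-\sigma\beta\varepsilon^\beta+\big(\tfrac\alpha2-1\big)\dot\varepsilon^2\Big]g+O(e^{ct}E^{1/\kappa+1/2}). \tag{4.10}$$

*Case 1: $\alpha+2\beta>4$.* The first term in (4.10) is $O(e^{ct}\varepsilon^{\alpha-2}E^2)$, and
$$2+\frac{\alpha-2}\beta=\frac1\kappa+\frac{\alpha+2\beta-4}{2\beta}.$$
So $J=J_0$ satisfies (4.8) for some $\nu_1>0$.

*Case 2: $\alpha=2$ and $\beta=1$.* Here $1/\kappa=2$ and $\varepsilon=O(E)$. Let $S_*=F'(x^*)F'(x^*)^T$, $\zeta=\varepsilon\dot u$ and $X=(u,\zeta)$. Then $X=O(\varepsilon E^{1/2})$ and $S-S_*=O(E^{1/2})$. By (4.3),
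$$\dot X=\varepsilon^{-1}\mathcal AX+O(E),\qquad\mathcal A(u,\zeta)=(\zeta,-2S_*u).$$
With $P_2=u^TS_*^{-1}\zeta$ and $P_4=\|u\|^2P_2$, formula (4.10) becomes
$$\dot J_0=-e^{ct}\big(\varepsilon^{-4}P_4-\tfrac\sigma2\varepsilon^{-1}P_2\big)+O(e^{ct}E^{5/2}).$$

Let $\mathcal D$ denote differentiation along the linear flow $e^{\tau\mathcal A}$. Then $P_2=\mathcal DQ_2$ with $Q_2=\frac12u^TS_*^{-1}u$. We claim that $P_4=\mathcal DQ_4$ for a quartic form $Q_4$.

In an orthonormal eigenbasis of $S_*$, with eigenvalues $s_i$,
$$P_4=\tfrac12\sum_{i,j}s_j^{-1}u_i^2\,\mathcal D(u_j^2).$$
Along an orbit of the linear flow, the time average of $u_i^2\mathcal D(u_j^2)$ is antisymmetric in $(i,j)$. It vanishes when $s_i\ne s_j$, because the two factors then have no common frequency. So $P_4$ has average zero on every orbit. The linear flow is bounded, so $\mathcal D$ is semisimple on quartic forms, and averaging is the projection onto its kernel along its range. This proves the claim.

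Now set
$$J=J_0+e^{ct}\big(\varepsilon^{-3}Q_4(X)-\tfrac\sigma2Q_2(X)\big).$$
The expression in parentheses is $O(E^3)$. Its derivative is $\varepsilon^{-4}P_4-\frac\sigma2\varepsilon^{-1}P_2+O(E^{5/2})$. Thus (4.8) holds with $\nu_1=1/2$. □

**Theorem 4.2** *Assume (A), (B) and $\beta<2$, and let $c\in(0,2\sqrt\mu)$ be constant. There is an open subset $\mathcal G$ of full measure in $\mathcal U$ such that every solution starting in $\mathcal G$ is global and satisfies*
$$f_\sigma\big(x(t),\varepsilon(t)\big)-f(x^*)\asymp\exp\Big(-\frac{2\beta}{\alpha+2\beta}\,ct\Big),$$
*with constants depending on the solution. Along each such solution $\nabla f_\sigma$ is unbounded.*

*Proof* Let $\mathcal G$ consist of the states whose solution satisfies
$$A>M_1E^{1/\kappa+\nu_1} \tag{4.11}$$
at some time. This set is open.

*The rate on $\mathcal G$.* From that time on, Lemma 4.3 gives $A\ge\text{const}\cdot e^{-ct}$. Since $A=O(\varepsilon^{\alpha/2}E)$, Theorem 4.1 yields
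$$\varepsilon^{\alpha/2}\ge\text{const}\cdot e^{-(1-\kappa)ct},\qquad\text{that is,}\qquad\varepsilon^\beta\ge\text{const}\cdot e^{-\kappa ct}.$$
Hence the solution is global. The rate follows from $\sigma\varepsilon^\beta/2\le V\le E$.

It also follows that $K+U\asymp e^{-\kappa ct}$ for large $t$. By (4.9), $\int_t^{t+1}(K-U)=o(e^{-\kappa ct})$. So $U\asymp\varepsilon^\beta$ along a sequence of times tending to infinity. At these times $\varepsilon^{-\alpha}\|u\|\asymp\varepsilon^{(\beta-\alpha)/2}\to\infty$, and (4.7) shows that $\nabla V$ is unbounded.

*Full measure.* Let $\mathcal N$ be the set of states in $\mathcal U\setminus\mathcal G$ with global solutions. By Theorem 4.1 it suffices to show that $\mathcal N$ is null. On these solutions $A\le M_1E^{1/\kappa+\nu_1}$ at all times.

Fix $t$, and put $\delta=E(t)$ and $\varepsilon_1=\delta^{1/\beta+\nu_1/\alpha}$. At the times in $[t,t+1]$ when $\varepsilon\ge\varepsilon_1$,
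$$U\le A\varepsilon_1^{-\alpha/2}=O(\delta^{1+\nu_1/2}).$$
Integrating (4.4) gives $\int_t^{t+1}U/\varepsilon=O(\delta^{1-1/\beta})$. So the remaining times contribute $O(\varepsilon_1\delta^{1-1/\beta})$ to the integral of $U$. Altogether,
$$\int_t^{t+1}U=O(\delta^{1+\nu_1/\alpha}).$$

Now apply Lemma 4.2 with $p=1/\beta$, and put $\kappa_0=2\beta/(\beta+2)\ge2/3$. For some $\nu_2>0$,
$$L(t+1)\le e^{-\kappa_0c}L(t)\big(1+O(E(t)^{\nu_2})\big).$$
The series $\sum_jE(j)^{\nu_2}$ is bounded by Theorem 4.1. Hence $E=O(e^{-\kappa_0ct})$, uniformly on $\mathcal N$.

We estimate the volume of the image of $\mathcal N$ at time $t$ in the coordinates $(y,\dot y,\varepsilon,\dot\varepsilon,u,\dot u)$. The Jacobian of these coordinates is bounded above and below.

- Since $c<2\sqrt\mu$, the fundamental matrix of the linear system in (4.5) is $O(e^{-ct/2})$. The forcing decays faster, as $\kappa_0>1/2$. So $(y,\dot y)=O(e^{-ct/2})$, which is a region of volume $O(e^{-(n-m)ct})$.
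- We have $\varepsilon=O(E^{1/\beta})$, $\dot\varepsilon=O(E^{1/2})$ and $1/\beta+1/2=1/\kappa_0$. So $(\varepsilon,\dot\varepsilon)$ lies in a rectangle of area $O(e^{-ct})$.
- For fixed $\varepsilon$, we have $\|u\|^2\le A\varepsilon^{\alpha/2}$ and $\|\dot u\|^2=O(A\varepsilon^{-\alpha/2})$. Since $A=o(e^{-ct})$ uniformly, $(u,\dot u)$ lies in a region of volume $o(e^{-mct})$.

By Fubini's theorem the image has volume $o(e^{-(n+1)ct})$. By Liouville's formula its volume is $e^{-(n+1)ct}\operatorname{vol}(\mathcal N)$. Hence $\mathcal N$ is null. □

**Remark 4.1** The set $\mathcal G$ contains states at rest. Suppose $\dot z=0$, $\|x-x^*\|^2=O(\varepsilon^\beta)$ and $\Delta\asymp\varepsilon^{\alpha+\beta}$, so that the two penalty terms are comparable. Then $A\asymp E^{1/\kappa}$, and (4.11) holds once $\varepsilon$ is small.

## 5 Concluding remarks

An exact penalty function confines low-energy states to a thin layer around the constraint, while damping contracts symplectic area only at the rate $c(t)$. For the class in Corollary 3.1(ii) this limits the exponent to $2/3$. The choice $\alpha\ge2\beta$ makes the layer thinner and lowers the limit to $2\beta/(\alpha+2\beta)$. Within the range of [9], the limit is largest at $\alpha=2\beta$.

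The lower bounds concern the energy and the value of the penalty function. The distance $\|x-x^*\|$ alone may decay faster than the square root of the energy. The bounds do not cover adaptive restarts, Hessian-driven damping or Nesterov's discrete scheme, which in general are not conformally symplectic. For $c=r/t$ and a general problem, we have proved the lower bound only in the worst case over a ball. Whether it holds for almost every solution is left open, as are the exact rates for $\beta\ge2$ and for active bounds.
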